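# A Two-Thirds Law for Gaussian Variational Inference in Latent Oscillators

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent stochastic differential equation (SDE) models are often fit with a variational posterior that is Gaussian at each time. Methods such as SING optimize these posteriors efficiently. However, little is known about the quality of the optimum when the dynamics are nonlinear and the trial is long. We determine it for oscillators with small additive noise $\sigma$. We assume that the state starts near an exponentially stable limit cycle, that the drift is analytic near the cycle, that the observations follow a fixed exponential family model, and that the trial has length $T=\sigma^{-\alpha}$ with $2/3<\alpha<8/3$. As $\sigma\to0$, the smallest gap between the log evidence and the continuous-time evidence lower bound (ELBO) is $(\kappa+o(1))\sigma^{2/3}T$ in probability. The constant $\kappa>0$ is explicit and does not depend on the observation model. SING's variational family attains this constant, and no process with Gaussian one-time marginals improves it. The time-averaged coverage of the optimal posterior's credible ellipsoids tends to zero. For $1\le\alpha<2$, so does that of every posterior with Gaussian marginals and gap $o(T)$. Finally, among finitely many drifts with the same periodic solution, the ELBO selects one with the smallest $\kappa$, whichever generated the data.

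## 1 Introduction

Latent SDEs describe a noisy time series through a hidden state that evolves in continuous time. The posterior over the hidden path is rarely tractable, and a standard remedy is variational inference (VI) over linear SDEs [2, 3]. Hu, Smith and Linderman [1] made this approach fast with SING, a natural gradient method that runs in parallel over time. They also bounded its discretization error. Later work enlarged the set of path laws that can be optimized efficiently, while keeping the one-time marginals Gaussian [6, 7].

A basic question is how much further such improvements can go. For linear Gaussian models the variational gap can be closed. For nonlinear models, small noise appears to be the most favorable regime: on a fixed time interval, a diffusion with noise $\sigma$ is within Kullback–Leibler (KL) divergence $O(\sigma^2)$ of a Gaussian process [8]. Oscillators, such as the Van der Pol system in the place cell experiment of [1], test this intuition. Their phase has no restoring force, so uncertainty accumulates along a curved orbit.

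In this work, we find the exact small-noise limit of Gaussian VI for oscillators. Under the assumptions of Section 2, and for $T=\sigma^{-\alpha}$ with $2/3<\alpha<8/3$, we prove the following.

- (i) The optimal gap is asymptotic to $\kappa\sigma^{2/3}T$. The lower bound holds for all path laws with Gaussian marginals, and linear SDEs attain it.
- (ii) The optimal posterior has variance of order $\sigma^{4/3}$ along the orbit at most times, and its credible ellipsoids have vanishing coverage.
- (iii) Among finitely many drifts with a common periodic solution, the ELBO selects by $\kappa$ alone. In an explicit example it selects the wrong drift while the marginal likelihood selects the right one.

## 2 Background and problem statement

### 2.1 Latent oscillator models

The prior on the latent state $x_t\in\mathbb R^D$ is
$$
p_f:\quad dx_t=f(x_t)\,dt+\sigma\,dw_t,\qquad x_0\sim\mathcal N(\gamma(0),\sigma^2I),\qquad 0\le t\le T=\sigma^{-\alpha}.
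$$

**(A1) Drift.** The function $f$ is locally Lipschitz, grows at most polynomially, and satisfies $x\cdot f(x)\le C(1+|x|^2)$. The equation $\dot x=f(x)$ has a nonconstant periodic solution $\gamma$, with minimal period $P$ and orbit $\Gamma$. Its Floquet multiplier $1$ is simple and all others have modulus less than $1$. Near $\Gamma$, $f$ is real analytic.

**(A2) Observations.** At times $t_k=kh\le T$, with $h>0$ fixed, we observe conditionally independent vectors $y_k\in\mathbb R^N$. Their densities with respect to a fixed base measure are
$$
\exp\{y_k\cdot\eta(x_{t_k})-\Phi(\eta(x_{t_k}))\}.
$$
The log normalizer $\Phi$ is finite on $\mathbb R^N$ and has positive definite Hessian. The map $\eta$ is locally Lipschitz, and $|\eta(x)|+|\Phi(\eta(x))|\le Ce^{C|x|}$.

Assumption (A2) includes linear Gaussian observations and Poisson counts with an exponential link. We write $X$ for the true latent path. All limits are as $\sigma\to0$ with everything else fixed, and $o_{\mathbb P},O_{\mathbb P}$ refer to the joint law of $(X,y)$.

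### 2.2 Variational inference with Gaussian marginals

The family used by SING, which we denote $\mathcal Q_{\rm lin}$, consists of the laws of
$$
dx_t=(\mathbf A(t)x_t+\mathbf b(t))\,dt+\sigma\,dw_t
$$
with Gaussian initial state and piecewise continuous coefficients. Let $\mathcal Q\supset\mathcal Q_{\rm lin}$ contain every law on continuous paths whose marginal at each time is Gaussian, say $\mathcal N(m_t,S_t)$. Members of $\mathcal Q$ need not be Markov or jointly Gaussian. The continuous-time ELBO and its gap are
$$
\mathcal L_f(q)=\mathbb E_q\log p(y\mid x)-\mathrm{KL}(q\,\|\,p_f),\qquad
G(q)=\log p_f(y)-\mathcal L_f(q)=\mathrm{KL}\big(q\,\|\,p_f(\cdot\mid y)\big).
$$

### 2.3 Two constants of a limit cycle

Let $J(\theta)=Df(\gamma(\theta))$. The *phase response curve* $z$ is the periodic solution of $z'=-J^\top z$ with $z\cdot\gamma'=1$. The nonlinearity of the drift along the tangent is $\chi=D^2f(\gamma)[\gamma',\gamma']$. Define
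$$
a=\frac1P\int_0^P|z|^2d\theta,\qquad b=\frac1P\int_0^P|\chi|^2d\theta,\qquad F(v)=\frac a{8v}+\frac{bv^2}4 .
$$
Both $a$ and $b$ are positive under (A1); see Lemma 1. The unique minimizer of $F$ on $(0,\infty)$ and the minimum value are
$$
v_*=\Big(\frac a{4b}\Big)^{1/3},\qquad \kappa=\kappa(f)=\frac3{16}\,(4a^2b)^{1/3}.
$$

## 3 The two-thirds law

### 3.1 The optimal ELBO gap

**Theorem 1.** Assume (A1) and (A2), and let the data be drawn from the model. If $2/3<\alpha<8/3$, then
$$
\inf_{q\in\mathcal Q}G(q)=(\kappa+o_{\mathbb P}(1))\,\sigma^{2/3}T,
$$
and the same holds for the infimum over $\mathcal Q_{\rm lin}$. If $0<\alpha<2/3$, both infima tend to zero in probability.

*Proof sketch.* Suppose $q$ keeps the variance of the phase near $s$. Opposing phase diffusion costs $a\sigma^2/(8s)$ nats per unit time. The drift also bends the distribution, and keeping its third central moments at zero costs $bs^2/(4\sigma^2)$. With $s=v\sigma^{4/3}$, the total is $\sigma^{2/3}F(v)$. The observations carry only $O_{\mathbb P}(1+\sigma T)$ nats about the path, and fitting them cannot offset this cost. Appendices B–F give the proof.

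Thus $T=\sigma^{-2/3}$ is the threshold at which Gaussian VI stops being asymptotically exact. In the range of the theorem, a better optimizer cannot remove the gap. Neither can nonlinear or path-dependent variational drifts that keep the marginals Gaussian.

### 3.2 Posterior uncertainty

For fixed $M>0$, define the coverage
$$
\mathrm{cov}_M(q)=\frac1T\int_0^T\mathbf 1\big\{|X_t-m_t|\le M\sqrt{\operatorname{tr}S_t}\big\}\,dt .
$$
For suitable $M$, the ball in this definition contains the credible ellipsoid of any given level.

**Theorem 2.** In the setting of Theorem 1, let $2/3<\alpha<8/3$ and let $q\in\mathcal Q$ depend measurably on $y$.

(a) If $G(q)\le(\kappa+o_{\mathbb P}(1))\sigma^{2/3}T$, then for every $\delta>0$,
$$
\big\|\sigma^{-4/3}S_t-v_*\,f(m_t)f(m_t)^\top\big\|\le\delta
$$
outside a set of times of measure $o_{\mathbb P}(T)$.

(b) If $G(q)=o_{\mathbb P}(\min\{T,\ \sigma^2T^3,\ \sigma^{-2+\epsilon}\})$ for some $\epsilon>0$, then $\mathrm{cov}_M(q)\to0$ in probability for every $M$.

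*Proof sketch.* A small gap forces a small phase variance. On the other hand, no estimator locates $X_t$ to accuracy $o(\min\{\sigma\sqrt T,\sqrt\sigma\})$ for a positive fraction of the trial. See Appendices B and F.

Part (b) applies to every $q$ in part (a). For $\alpha\ge1$, the optimal posterior therefore reports a standard deviation of order $\sigma^{2/3}$, while its typical error is at least of order $\sigma^{1/2}$. For $1\le\alpha<2$, the hypothesis of (b) is simply $G(q)=o_{\mathbb P}(T)$. In that range, Gaussian marginals cannot give both nonvanishing coverage and a vanishing gap per observation.

### 3.3 Drift selection

Drifts are learned by maximizing the ELBO, so the gap acts as a penalty on $f$. When the candidates agree on the cycle, this penalty dominates the data.

**Theorem 3.** Let $f_0$ and $f$ satisfy (A1) with the same periodic solution $\gamma$. Assume (A2) and $2/3<\alpha<8/3$, and generate the data with $f_0$. Then
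$$
\sup_q\mathcal L_f(q)=\log p(y\mid X)-(\kappa(f)+o_{\mathbb P}(1))\,\sigma^{2/3}T,
$$
where the supremum is over either $\mathcal Q$ or $\mathcal Q_{\rm lin}$.

The first term does not involve $f$. Among finitely many such drifts, the maximized ELBO therefore selects a minimizer of $\kappa$ with probability tending to one.

## 4 Related work

**VI for latent SDE models.** The family $\mathcal Q_{\rm lin}$ is due to Archambeau et al. [2]. Verma et al. [3] and Hu et al. [1] optimize it by natural gradients. The approximation theorem of [1] compares the discretized and continuous ELBOs, whereas we compare the continuous ELBO with the evidence. Simulation-free methods parameterize Gaussian marginals directly [4, 5]. Smith, Trippe and Linderman [6] show that the drifts these methods assign to the marginals can produce an unbounded gap even in linear models. They remove it by optimizing over compatible drifts, as do Bartosh and Naesseth [7]. Smith et al. note that a gap generally remains in nonconjugate models. Theorem 1 evaluates that remaining gap for oscillators. Our lower bound tests the drift against gradient fields, which is a dual form of their observation that the marginals fix the gradient part of the drift.

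**Gaussian approximations at small noise.** The closest result is the $O(\sigma^2)$ upper bound of Sanz-Alonso and Stuart [8], which concerns a fixed horizon and no observations. Pinski et al. [9] study the existence of KL-optimal Gaussian measures. Lu, Stuart and Weber [10] find their small-noise limit for transition paths of gradient systems. To our knowledge, neither the exponent $2/3$ for the optimal gap nor the constant $\kappa$ has appeared before.

**Noisy oscillators.** We use the classical asymptotic phase [11] and its complex exponential, which is an eigenfunction of the flow [13]. Giacomin, Poquet and Shapira [12] give a rigorous treatment of phase diffusion. It is known that the linear noise approximation eventually fails on a limit cycle, and Minas and Rand [14] repair it by repeatedly correcting the phase. Our construction also follows a corrected phase, but it uses feedback so as to remain one Gaussian process.

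**Bias of variational methods.** Overconfidence and biased learning are known for factorized posteriors in time series models [15, 16]. The families here allow arbitrary dependence over time. Our information bounds use standard covering and change-of-measure arguments, as in [17].

## 5 Examples

**Place cell model.** One experiment in [1] uses a Van der Pol drift and Poisson counts whose rates are radial basis functions plus a positive baseline. This drift satisfies (A1), and the counts satisfy (A2) with $\eta$ the vector of log rates. Theorems 1 and 2 therefore apply to the small-noise version of that model started on its cycle.

**Stuart–Landau oscillator.** Identify $\mathbb R^2$ with $\mathbb C$ and consider the cubic drifts
$$
f_{\lambda,\nu}(x)=\mathrm ix+\lambda(1+\mathrm i\nu)(1-|x|^2)x,\qquad\lambda>0,\ \nu\in\mathbb R .
$$
All satisfy (A1) with $\gamma(t)=e^{\mathrm it}$. The asymptotic phase is $\arg x-\nu\log|x|$, and $\chi=-2\lambda(1+\mathrm i\nu)\gamma$. Hence
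$$
a=1+\nu^2,\qquad b=4\lambda^2(1+\nu^2),\qquad\kappa=\tfrac3{16}(4\lambda)^{2/3}(1+\nu^2).
$$
Every true drift in this family loses to one with sufficiently weak attraction $\lambda$. This happens even when the data distinguish the two.

**Corollary 1.** Generate data with $f_{8,0}$ and $y_k\sim\mathcal N(X_{t_k},I)$, and let $1<\alpha<8/3$. With probability tending to one, the marginal likelihood prefers $f_{8,0}$ to $f_{1,1}$, while the ELBO maximized over $\mathcal Q$ or $\mathcal Q_{\rm lin}$ prefers $f_{1,1}$.

## 6 Discussion

For small-noise oscillators, the family used by SING is optimal to leading order among all families with Gaussian marginals. Its remaining gap per observation tends to zero, but that gap is enough to invalidate credible ellipsoids and to decide between drifts. Reducing the leading term requires non-Gaussian marginals.

Our results have several limitations. They concern the continuous-time ELBO, and they give no error bounds at a particular noise level, including those used in [1]. The observation model is fixed, so we do not cover observations whose precision grows as $\sigma\to0$. The restriction $\alpha<8/3$ is what prevents a near-optimal posterior from leaving the cycle. Longer trials and chaotic attractors would require a global analysis.

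# Appendix

- Appendix A: Technical preliminaries
- Appendix B: The true latent path
- Appendix C: A linear SDE that attains the constant
- Appendix D: The cost of Gaussian marginals
- Appendix E: Controlling the likelihood term
- Appendix F: Proofs of the main results

## A Technical preliminaries

Throughout, $\sigma$ is sufficiently small. Constants $c,C>0$ may change from line to line, but never depend on $\sigma$, $t$ or $q$. A quantity is *negligible* if it is $O(\sigma^j)$ for every $j$. "With high probability" means with probability tending to one, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

**Relative entropy.** For $q$-integrable $\Xi$, the Donsker–Varadhan inequality states that
$$
\mathbb E_q\Xi\le\mathrm{KL}(q\|p)+\log\mathbb E_pe^{\Xi}.\tag{1}
$$
We also use Girsanov's theorem in the form of [18]. If $K=\mathrm{KL}(q\|p_f)<\infty$, then under $q$ there are an adapted process $u$ and a Brownian motion $w$ such that
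$$
dx_t=(f(x_t)+u_t)\,dt+\sigma\,dw_t,\qquad K\ge K_0+\frac1{2\sigma^2}\int_0^T\mathcal E_t\,dt,\qquad\mathcal E_t=\mathbb E_q|u_t|^2.\tag{2}
$$
Here $K_0$ is the divergence between the initial laws. For $q\in\mathcal Q_{\rm lin}$, the usual Girsanov formula gives equality, with $u_t=\mathbf A(t)x_t+\mathbf b(t)-f(x_t)$.

**Phase and amplitude.** Near $\Gamma$ there is a smooth asymptotic phase $\Theta$, with values in $\mathbb R/P\mathbb Z$, such that [11, 12]
$$
f\cdot\nabla\Theta=1,\qquad\Theta(\gamma(\theta))=\theta,\qquad\nabla\Theta(\gamma(\theta))=z(\theta).
$$
By Floquet theory, solutions of $r'=Jr$ with $z\cdot r=0$ decay exponentially, uniformly in the starting phase. Also $|z|\ge1/|\gamma'|\ge c$, so $a>0$.

Let $W(x)$ be the integral of $\operatorname{dist}(\cdot,\Gamma)^2$ along the trajectory from $x$, over a fixed time long enough to halve the distance to $\Gamma$. On a small tube $U$ around $\Gamma$, this function is smooth and satisfies $f\cdot\nabla W\le-cW$. Extend it smoothly so that it is positive off $\Gamma$ and constant outside a compact set. Then, on all of $\mathbb R^D$,
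$$
W\asymp\min\{\operatorname{dist}(\cdot,\Gamma)^2,1\},\qquad|\nabla W|^2\le CW .
$$

Put $\omega=2\pi/P$. Choose smooth compactly supported maps $\psi:\mathbb R^D\to\mathbb C$ and $\hat\gamma:\mathbb C\to\mathbb R^D$ with
$$
\psi=e^{\mathrm i\omega\Theta}/\omega\ \text{ on }U,\qquad\hat\gamma(e^{\mathrm i\omega\theta}/\omega)=\gamma(\theta).
$$
On $U$ we have $f\cdot\nabla\psi=\mathrm i\omega\psi$, and $\Pi=\hat\gamma\circ\psi$ equals $\gamma\circ\Theta$. Since $\Pi$ is Lipschitz and fixes $\Gamma$ pointwise, $|x-\Pi(x)|\le C\operatorname{dist}(x,\Gamma)$ everywhere.

**Lemma 1.** We have $\gamma'''=J\gamma''+\chi$ and $b>0$.

*Proof.* Differentiating $\gamma''=J\gamma'$ gives the identity. If $\chi\equiv0$, then $\gamma''$ is a periodic solution of $r'=Jr$. The multiplier $1$ is simple, so $\gamma''=\lambda\gamma'$ for a constant $\lambda$. Then $\gamma'(t)=e^{\lambda t}\gamma'(0)$, which is impossible for nonconstant periodic $\gamma$. ∎

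**Lemma 2.** There is $\beta>0$ such that, for small $\delta$, any $\mathcal N(m,S)$ that gives mass at least $1/2$ to $\{\operatorname{dist}(\cdot,\Gamma)\le\delta\}$ satisfies $\operatorname{dist}(m,\Gamma)+\sqrt{\operatorname{tr}S}\le C\delta^\beta$.

*Proof.* For a line $l$, let $g_l(\theta)=\operatorname{dist}(\gamma(\theta),l)^2$. This function is analytic. It is not identically zero, because a simple closed curve cannot lie in a line. The lines within distance $1$ of $\Gamma$ form a compact set. Hence there is $j_0\ge2$ with $\max_{0\le j\le j_0}|g_l^{(j)}(\theta)|\ge c$ for all such $l$ and all $\theta$.

Split $[0,P]$ into a bounded number of intervals, on each of which one of these derivatives has modulus at least $c/2$. The sublevel set estimate [19] states that if $|g^{(j)}|\ge c$ on an interval, with $j\ge1$, then $\{|g|\le t\}$ has measure at most $C_j(t/c)^{1/j}$ there. Thus $\{g_l\le4\delta^2\}$ has measure at most $C\delta^\beta$, where $\beta=2/j_0$.

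Take a maximal $5\delta$-separated subset of $l_\delta=\{x\in l:\operatorname{dist}(x,\Gamma)\le\delta\}$. Each of its points is within $2\delta$ of $\gamma(\theta)$ for an arc of phases of length $c\delta$. These arcs are disjoint and lie in the sublevel set. Therefore $l_\delta$ has length at most $C\delta^\beta$.

Condition the Gaussian on its components orthogonal to a top eigenvector of $S$. This gives $1/2\le C\delta^\beta/\sqrt{\lambda_{\max}(S)}$. Finally, the ball of radius $2\sqrt{\operatorname{tr}S}$ about $m$ has mass at least $3/4$, so it meets the $\delta$-tube. ∎

## B The true latent path

In this appendix, $f$ is the drift that generates the data, and $X$ is continued past time $T$ when needed. Its filtration is $(\mathcal F_t)$.

**Lemma 3.** Fix $0<\beta<1$ and $j>0$. The probability that $\operatorname{dist}(X_t,\Gamma)\ge\sigma^\beta$ for some $t\le\sigma^{-j}$ is at most $\exp(-c\sigma^{2\beta-2})$.

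*Proof.* For a small constant $\lambda>0$, the generator applied to $e^{\lambda W/\sigma^2}$ on $U$ equals
$$
\frac\lambda{\sigma^2}e^{\lambda W/\sigma^2}\Big(f\cdot\nabla W+\frac{\sigma^2}2\Delta W+\frac\lambda2|\nabla W|^2\Big)\le\lambda e^{\lambda W/\sigma^2}\Big(C-\frac{cW}{\sigma^2}\Big)\le C .
$$
Also $\mathbb Ee^{\lambda W(X_0)/\sigma^2}\le C$. Stopping at the exit time bounds the probability by $C(1+\sigma^{-j})\exp(-c\sigma^{2\beta-2})$. Decreasing $c$ absorbs the prefactor. ∎

Let $\tau$ be the first time that $\operatorname{dist}(X_t,\Gamma)\ge\sqrt\sigma$. Up to $\tau$, write $\Theta(X_t)=t+B_t$ modulo $P$, with $B$ continuous and $|B_0|\le P/2$. Keep $B$ constant after $\tau$, and set $B=0$ if $\tau=0$. Then $\mathbb EB_0^2\le C\sigma^2$ and
$$
dB_t=\mathbf 1_{t<\tau}\Big(\sigma\nabla\Theta(X_t)\cdot dw_t+\frac{\sigma^2}2\Delta\Theta(X_t)\,dt\Big).\tag{3}
$$
In particular, $\mathbb E[(B_t-B_s)^2\mid\mathcal F_s]\le C\sigma^2(t-s)$ for $0\le t-s\le\sigma^{-2}$.

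**Lemma 4.** Suppose $\ell\to\infty$ and $\sigma^2\ell\to0$, and let $Z_s=\ell^{-1/2}\int_s^{s+\ell}z(t+B_s)\cdot dw_t$. Given $\mathcal F_s$, this variable is centered Gaussian with variance $a+O(1/\ell)$, and
$$
\mathbb E\Big[\Big(\frac{B_{s+\ell}-B_s}{\sigma\sqrt\ell}-Z_s\Big)^2\mathbf 1_{\tau>s+\ell}\,\Big|\,\mathcal F_s\Big]\le C(\sigma+\sigma^2\ell).
$$

*Proof.* The variance is an average of $|z|^2$ over an interval of length $\ell$. For $s\le t<\tau$, we have $|\nabla\Theta(X_t)-z(t+B_s)|\le C(\sqrt\sigma+|B_t-B_s|)$. Apply the Itô isometry to (3). ∎

**A coarse phase.** Set $n_0=0$. For $1\le j\le\lceil\sigma T\rceil$, let $n_j$ be an integer nearest to $B_{j/\sigma}/\sqrt\sigma$. Let $\varphi_t-t$ interpolate linearly the values $\sqrt\sigma\,n_j$ at the times $j/\sigma$. By (3),
$$
\mathbb E(n_{j+1}-n_j)^2\le C,\qquad\mathbb E\big[|X_t-\gamma(\varphi_t)|^2\mathbf 1_{\tau>t}\big]\le C\sigma .\tag{4}
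$$
The martingale in (3) has quadratic variation at most $C\sigma$ between consecutive knots. The exponential martingale inequality and a union bound give $\max_j|n_{j+1}-n_j|\le\sigma^{-1/12}$ with high probability. Combining this with Lemma 3 and Markov's inequality, the following event has high probability:
$$
\tau>T,\qquad\sup_t|\dot\varphi_t-1|\le\sigma^{17/12},\qquad\sum_k|X_{t_k}-\gamma(\varphi_{t_k})|^2\le\sigma^{5/6}T.\tag{5}
$$

**The likelihood ratio.** Let $\xi_k=y_k-\nabla\Phi(\eta(X_{t_k}))$. Given $X$, these vectors are independent and centered. We have
$$
\Lambda(x):=\log\frac{p(y\mid x)}{p(y\mid X)}=\sum_k\xi_k\cdot\big(\eta(x_{t_k})-\eta(X_{t_k})\big)-\sum_k\mathrm{Br}\big(\eta(x_{t_k}),\eta(X_{t_k})\big),\tag{6}
$$
where $\mathrm{Br}$ is the Bregman divergence of $\Phi$. Suppose $\tau>T$ and $q$ is a path law determined by $X$. By (A2),
$$
\big|\mathbb E[\mathbb E_q\Lambda\mid X]\big|+\operatorname{Var}(\mathbb E_q\Lambda\mid X)\le C\sum_k\mathbb E_q\big[|x_{t_k}-X_{t_k}|^2e^{C|x_{t_k}|}\big].\tag{7}
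$$

**Lemma 5.** The information density $\iota=\log p(y\mid X)-\log p_f(y)$ is $O_{\mathbb P}(1+\sigma T)$.

*Proof.* Since $\mathbb E[e^{-\iota}\mid X]=1$, the negative part of $\iota$ is $O_{\mathbb P}(1)$. For the positive part, give integer sequences $n'$ with $n'_0=0$ the probability weights $\mu(n')\propto\prod_je^{-|n'_{j+1}-n'_j|}$. Let $\bar p(y)$ be the corresponding mixture of the densities $p(y\mid\gamma\circ\varphi^{n'})$, where $\varphi^{n'}$ is the phase built from $n'$. Then
$$
\iota\le-\Lambda(\gamma\circ\varphi)-\log\mu(n)+\log\frac{\bar p(y)}{p_f(y)} .
$$
The first two terms are $O_{\mathbb P}(1+\sigma T)$ by (4) and (7). The exponential of the last term has mean one. ∎

**Lemma 6.** Let $\ell_0=\min\{T,1/\sigma\}$, and let $\delta=o(\sigma\sqrt{\ell_0})$ be deterministic. For every estimator $m_t(y)$,
$$
\frac1T\int_0^T\mathbf 1\{|X_t-m_t(y)|\le\delta\}\,dt\to0\quad\text{in probability.}
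$$

*Proof.* Choose $\ell\to\infty$ with $\ell=o(\ell_0)$ and $\delta=o(\sigma\sqrt\ell)$. First take a deterministic path $m$, and put $I_t=\mathbf 1\{|X_t-m_t|\le\delta,\ \tau>t\}$.

If $I_{s+\ell}=1$, then $\Theta(X_{s+\ell})$ lies in a deterministic arc of length $C\delta$. So $(B_{s+\ell}-B_s)/(\sigma\sqrt\ell)$ lies in an $\mathcal F_s$-measurable union of intervals of length $o(1)$, with spacing $P/(\sigma\sqrt\ell)\to\infty$. Lemma 4 now gives $\mathbb E[I_{s+\ell}\mid\mathcal F_s]\le e^{-\lambda}$ for some $\lambda=\lambda(\sigma)\to\infty$, uniformly in $s$ and $m$.

It follows that $\mathbb E[e^{\lambda I_{s+\ell}}\mid\mathcal F_s]\le2$. Iterate this along the times $s+\ell,s+2\ell,\ldots\le T$, and average over $s\in[0,\ell)$ using Jensen's inequality:
$$
\mathbb E\exp\Big(\frac\lambda\ell\int_\ell^TI_t\,dt\Big)\le2^{T/\ell}.
$$
The same bound holds for $m=m(y)$ under the product of the marginal laws of $X$ and $y$. That product has density $e^{-\iota}$ with respect to the joint law. Under the joint law, Markov's inequality and Lemma 5 therefore give
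$$
\frac1T\int_\ell^TI_t\,dt\le\frac1\lambda\Big(1+\frac\ell T\,O_{\mathbb P}(1+\sigma T)\Big)=o_{\mathbb P}(1).
$$
Finally, $\ell/T\to0$ and $\tau>T$ with high probability. ∎

## C A linear SDE that attains the constant

**Proposition 1.** Let $\alpha>0$, and let $\varphi$ be continuous and piecewise linear with $\varphi_0=0$ and $|\dot\varphi-1|\le\sigma^{17/12}$. There is $q\in\mathcal Q_{\rm lin}$ such that, uniformly in $\varphi$,
$$
|m_t-\gamma(\varphi_t)|+\operatorname{tr}S_t\le C\sigma^{4/3},\qquad\mathrm{KL}(q\|p_f)\le(\kappa+o(1))\sigma^{2/3}T .
$$

*Proof.* Evaluate $J$, $z$, $\chi$, $\gamma$ and its derivatives at $\varphi_t$. Put $s_*=v_*\sigma^{4/3}$ and $\lambda=\sigma^2/(2s_*)$, and define
$$
d\tilde x_t=(\dot\varphi J-\lambda zz^\top)\tilde x_t\,dt+\sigma\,dw_t,\qquad\tilde x_0\sim\mathcal N(0,\sigma^2I).
$$
Write $\tilde x=\gamma'\zeta+r$, where $\zeta=z\cdot\tilde x$. Since $z'=-J^\top z$ and $\gamma''=J\gamma'$,
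$$
d\zeta=-\lambda|z|^2\zeta\,dt+\sigma z\cdot dw,
$$
$$
dr=\dot\varphi Jr\,dt-\lambda(z-|z|^2\gamma')\zeta\,dt+\sigma(I-\gamma'z^\top)\,dw .
$$
The variance $s_t=\mathbb E\zeta_t^2$ solves $\dot s=\sigma^2|z|^2(1-s/s_*)$, with $s_0=O(\sigma^2)$. Thus $s_t\le s_*$ and $\dot s=O(\sigma^2)$. The initial value of $r$ and both of its forcing terms are orthogonal to $z$. Exponential decay on that subspace gives $\|r_t\|_2\le C(\sigma+\lambda\sqrt{s_*})\le C\sigma$.

Let $q$ be the law of $m_t+\tilde x_t$, where $m_t=\gamma+s_t\gamma''/2$. The first claim follows. By Lemma 1,
$$
\dot m=\gamma'+\tfrac s2(J\gamma''+\chi)+O(\sigma^{17/12}).
$$
Taylor's theorem, polynomial growth and Gaussian moment bounds give, in $L^2$,
$$
f(m+\tilde x)=\gamma'+J\big(\tilde x+\tfrac s2\gamma''\big)+\tfrac12\chi\zeta^2+O(\sigma^{5/3}).
$$
The drift discrepancy in (2) is therefore
$$
u=-\lambda z\zeta-\tfrac12\chi(\zeta^2-s)+O(\sigma^{17/12})\quad\text{in }L^2.
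$$
The first two terms are orthogonal and have norm $O(\sigma^{4/3})$. Hence
$$
\frac{\mathcal E_t}{2\sigma^2}\le\sigma^{2/3}\Big(\frac{|z|^2}{8v_*}+\frac{|\chi|^2v_*^2}4+o(1)\Big).
$$
Since $\dot\varphi\to1$ uniformly and $T\to\infty$, the time averages of $|z|^2$ and $|\chi|^2$ tend to $a$ and $b$. Also $K_0=O(\sigma^2)$. Equality in (2) completes the proof. ∎

## D The cost of Gaussian marginals

Fix $\epsilon_1>0$. Call $q\in\mathcal Q$ *localized* if $K=\mathrm{KL}(q\|p_f)<\infty$ and
$$
\operatorname{dist}(m_t,\Gamma)+\sqrt{\operatorname{tr}S_t}\le\sigma^{\epsilon_1}\quad\text{for all }t\le T .
$$
In this appendix, expectations are under $q$, and all estimates are uniform over localized $q$. Gaussian tails make $\mathbb E[e^{C|x_t|}\mathbf 1\{|x_t-m_t|>\sigma^{\epsilon_1/2}\}]$ negligible. In particular, the contribution of $\{x_t\notin U\}$ is negligible.

**Amplitude.** Put $\rho_t^2=\mathbb EW(x_t)$. Itô's formula, $|\nabla W|^2\le CW$ and Young's inequality give, for almost every $t$,
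$$
\frac d{dt}\rho_t^2\le-c\rho_t^2+C(\mathcal E_t+\sigma^2),\qquad\Big|\frac d{dt}\rho_t^2\Big|\le C(\rho_t^2+\mathcal E_t+\sigma^2).\tag{8}
$$
Applying (1) to $|x_0-\gamma(0)|^2/(4\sigma^2)$ gives $\rho_0^2\le C\sigma^2(1+K)$. By (2) and the first inequality in (8),
$$
\int_0^T(\rho_t^2+\mathcal E_t)\,dt+\sum_k\rho_{t_k}^2\le C\sigma^2(K+T).\tag{9}
$$

**Phase.** Itô's formula also gives
$$
d\psi(x_t)=\big(\mathrm i\omega\psi+u_t\cdot\nabla\psi+R_t\big)dt+\sigma\nabla\psi\cdot dw_t,\qquad\|R_t\|_2\le C\sigma^2 .\tag{10}
$$
Consequently, for $0\le t-t'\le1/\sigma$,
$$
\big\|\psi(x_t)-e^{\mathrm i\omega(t-t')}\psi(x_{t'})\big\|_2^2\le C(t-t')\Big(\sigma^2+\int_{t'}^t\mathcal E_s\,ds\Big).\tag{11}
$$

**Proposition 2.** If $q$ is localized and $K\le2T$, there are a set $\mathcal T\subset[0,T]$ of measure $(1-o(1))T$ and a function $v_t>0$ such that
$$
K+\log(1/\sigma)\ge(1-o(1))\,\sigma^{2/3}\int_{\mathcal T}F(v_t)\,dt .\tag{12}
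$$
Moreover, for $t\in\mathcal T$,
$$
\operatorname{tr}S_t\le C\sigma^{4/3}v_t,\qquad\big\|\sigma^{-4/3}S_t-v_tf(m_t)f(m_t)^\top\big\|\le o(1)(1+v_t).\tag{13}
$$

*Proof.* Evaluate $z,\chi,\gamma'$ at $\theta_t=\Theta(m_t)$. Define
$$
\tilde\psi=\psi(x_t)-\mathbb E\psi(x_t),\qquad V_t=\mathbb E|\tilde\psi|^2+\sigma^{3/2},\qquad v_t=\sigma^{-4/3}V_t .
$$
Localization gives $V_t=o(1)$.

*Step 1: the cost of opposing phase diffusion.* Let $g_1=\operatorname{Re}\big(\overline{\tilde\psi}\,\nabla\psi(x_t)\big)$. The rotation in (10) does not change the variance, and $R_t$ contributes $O(\sigma^2\sqrt V)$ to its derivative. Outside an event of negligible probability, $|\nabla\psi(x_t)|^2=|z|^2+o(1)$. Hence
$$
\dot V=2\mathbb E[u\cdot g_1]+\sigma^2(|z|^2+o(1)),\qquad\mathbb E|g_1|^2\le(|z|^2+o(1))V .
$$
Put $u^\circ=-\sigma^2g_1/(2V)$. Expanding $\mathcal E=\mathbb E|u-u^\circ|^2+2\mathbb E[u\cdot u^\circ]-\mathbb E|u^\circ|^2$ gives, for almost every $t$,
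$$
\mathcal E_t+\frac{\sigma^2}2\frac d{dt}\log V_t\ge\frac{\sigma^4(|z|^2-o(1))}{4V_t}+\mathbb E|u-u^\circ|^2\ge0 .\tag{14}
$$

*Step 2: good periods.* Call an interval $[jP,(j+1)P]\subset[0,T]$ *good* if the integral of $\rho^2+\mathcal E$ over it is at most $\sigma^{5/3}$. Let $\mathcal T$ be the union of the good intervals. By (9), its complement has measure at most $C\sigma^{1/3}T+P$.

On a good interval, (8) gives $\rho_t\le C\sigma^{5/6}$, and the left side of (11) is at most $C\sigma^{5/3}$. Thus $\sqrt{V_t}$ varies by at most $C\sigma^{5/6}$ there, while $\sqrt{V_t}\ge\sigma^{3/4}$. Also $\mathbb E\psi(x_t)=e^{\mathrm i\omega\theta_t}/\omega+o(1)$. It follows that, on the interval,
$$
v_t=(1+o(1))v_{jP},\qquad\theta_t=\theta_{jP}+(t-jP)+o(1)\pmod P.\tag{15}
$$

*Step 3: the shape of the marginal.* Fix $t\in\mathcal T$, and put
$$
\tilde x=x_t-m_t,\quad\bar z=\nabla\Theta(m_t)=z+o(1),\quad\zeta=\bar z\cdot\tilde x,\quad s=\mathbb E\zeta^2,\quad r=\tilde x-\gamma'\zeta .
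$$
Taylor's theorem gives
$$
\Pi(x_t)=\Pi(m_t)+\gamma'\zeta+O(|\tilde x|^2),\qquad\psi(x_t)=\psi(m_t)+\mathrm ie^{\mathrm i\omega\theta_t}\zeta+O(|\tilde x|^2).
$$
By Step 2, $\|x_t-\Pi(x_t)\|_2\le C\sigma^{5/6}$. Subtracting means in both expansions yields
$$
\|r\|_2\le C(\sigma^{5/6}+\operatorname{tr}S),\qquad\big|\,\|\tilde\psi\|_2-\sqrt s\,\big|\le C\operatorname{tr}S .
$$
Therefore $\sqrt{\operatorname{tr}S}\le C\sqrt s+\|r\|_2\le C\sqrt V+C\operatorname{tr}S$. Since $\operatorname{tr}S=o(1)$, we obtain $\operatorname{tr}S\le CV$, and then
$$
\|r\|_2=o(\sqrt V),\qquad s=V-\sigma^{3/2}+o(V),\qquad\|g_1-z\zeta\|_2=o(\sqrt V).\tag{16}
$$
The last estimate uses $\nabla\psi(x_t)=\mathrm ie^{\mathrm i\omega\theta_t}\bar z+O(|\tilde x|)$. As $f(m_t)=\gamma'+o(1)$, this proves (13).

*Step 4: the cost of zero skewness.* The third moments of $\tilde x$ vanish at all times. Differentiating them with Itô's formula gives, for almost every $t$ and all indices $i,j,k$,
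$$
\sum_{\rm cyclic}\mathbb E\big[(\tilde x_i\tilde x_j-S_{ij})(f_k(x_t)+u_k)\big]=0 .
$$
The second-order Itô terms are linear in $\tilde x$, so they have mean zero. Contract this identity with $\bar z\otimes\bar z\otimes\bar\chi$, where $\bar\chi=\chi-\frac23(\chi\cdot\gamma')z$. We get $\mathbb E[g_2\cdot(f+u)]=0$ for
$$
g_2=(\zeta^2-s)\bar\chi+2\big(\zeta\,(\bar\chi\cdot\tilde x)-\mathbb E[\zeta\,(\bar\chi\cdot\tilde x)]\big)\bar z .
$$
By construction, $\bar\chi+2(\bar\chi\cdot\gamma')z=\chi$. Using (16) and Gaussian moment bounds, we have in $L^2$
$$
g_2=(\zeta^2-s)\chi+o(V),\qquad f(x_t)=f(m_t)+Df(m_t)\tilde x+\tfrac12\chi\zeta^2+o(V).
$$
The field $g_2$ is centered and even in $\tilde x$, so it is orthogonal to every affine function of $\tilde x$. Consequently,
$$
\mathbb E[g_2\cdot u]=-|\chi|^2s^2+o(V^2),\qquad\mathbb E|g_2|^2=2|\chi|^2s^2+o(V^2),\qquad\mathbb E[g_2\cdot u^\circ]=o(\sigma^2\sqrt V).
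$$
Both $\sigma^2\sqrt V$ and $\sigma^{4/3}V$ are at most $V^2+\sigma^4/V$. In particular, (16) gives $s^2=V^2+o(V^2+\sigma^4/V)$. Hence
$$
\mathbb E|u-u^\circ|^2\ge-\mathbb E[(u-u^\circ)\cdot g_2]-\tfrac14\mathbb E|g_2|^2=\tfrac12|\chi|^2V^2+o(V^2+\sigma^4/V).
$$

*Step 5: averaging.* Substituting into (14) gives, for almost every $t\in\mathcal T$,
$$
\frac{\mathcal E_t}{2\sigma^2}+\frac14\frac d{dt}\log V_t\ge\sigma^{2/3}\Big(\frac{|z(\theta_t)|^2}{8v_t}+\frac{|\chi(\theta_t)|^2v_t^2}4-o(1)(v_t^{-1}+v_t^2)\Big).
$$
By (15) and $a,b>0$, the right side integrates over a good interval to at least $(1-o(1))\sigma^{2/3}\int F(v_t)\,dt$. Off $\mathcal T$, the left side is nonnegative by (14). Integrate over $[0,T]$, and use (2) and $\sigma^{3/2}\le V_t\le1$, to obtain (12). ∎

## E Controlling the likelihood term

Proposition 2 bounds the divergence from the prior. It remains to show that $q$ cannot recover this cost by fitting the observation noise. Define the shortfall
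$$
\mathcal R(q)=\log p(y\mid X)-\mathcal L_f(q)=K-\mathbb E_q\Lambda,\qquad K=\mathrm{KL}(q\|p_f).
$$
By (A2), $\Lambda$ is integrable under every $q\in\mathcal Q$.

**Proposition 3.** Fix $\alpha>2/3$ and $0<\epsilon\le1$. Let $X$ be any path that stays within $\sqrt\sigma$ of $\Gamma$, and draw $y$ from $p(\cdot\mid X)$. There is $\epsilon_1>0$ for which the following holds with high probability, uniformly in $X$. Every $q\in\mathcal Q$ with $\mathcal R(q)\le\sigma^{-2+\epsilon}$ is localized and satisfies
$$
(1-o(1))K\le\mathcal R(q)+o(\sigma^{2/3}T).\tag{17}
$$

*Proof.* None of the high-probability events below depends on $q$.

*Step 1: localization.* Let $E$ be the event that $x$ leaves the $\sigma^{\epsilon/4}$-tube by time $T$. Lemma 3 gives $p_f(E)\le e^{-R}$, with $R=c\sigma^{-2+\epsilon/2}$. For every $x$ we have $\mathbb E_ye^{\Lambda(x)}=1$, so $\mathbb E_y\mathbb E_{p_f}e^{\Lambda+R\mathbf 1_E}\le2$. With high probability, the inner expectation is at most $1/\sigma$. Then (1) gives
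$$
R\,q(E)\le\mathcal R(q)+\log(1/\sigma).
$$
Thus $q(E)\le1/2$, and Lemma 2 shows that $q$ is localized.

*Step 2: truncation.* Let $\pi$ be the projection onto a closed ball containing $U$ and the range of $\hat\gamma$. With high probability, $\sum_k|\xi_k|\le T/\sigma$. On that event, $\mathbb E_q|\Lambda(x)-\Lambda(\pi\circ x)|$ is negligible for localized $q$.

Stack the vectors $\eta(\pi(x_{t_k}))$ into $H(x)$, and the vectors $\xi_k$ into $\xi$. On compact sets, the Hessian of $\Phi$ is bounded above and below by positive multiples of $I$. By (6),
$$
\Lambda(\pi\circ x)\le\xi\cdot(H(x)-H(X))-c_0|H(x)-H(X)|^2\tag{18}
$$
for a constant $c_0>0$. For the same reason, if the blocks of a deterministic vector $d$ are bounded by $M$, then
$$
\mathbb E_ye^{\xi\cdot d}\le e^{C_M|d|^2}.\tag{19}
$$

*Step 3: a finite set of reference paths.* Let $L=\sigma^{-5/6}$, and let $[\cdot]$ denote rounding to the lattice $\sigma\mathbb Z^2\subset\mathbb C$. For any path $x$, define
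$$
\hat x_t=\hat\gamma\big(e^{\mathrm i\omega(t-jL)}[\psi(x_{jL})]\big),\qquad jL\le t<(j+1)L .
$$
As $\psi$ is bounded, there are at most $e^{C\mathcal H}$ possible paths $\hat x$, where
$$
\mathcal H=(1+\sigma^{5/6}T)\log(1/\sigma)=o(\sigma^{2/3}T).
$$
Put $d(x)=H(x)-H(\hat x)$, whose blocks are bounded. We have $|\pi-\Pi|^2\le CW$ everywhere. For localized $q$, (11) therefore gives
$$
\mathbb E_q|\pi(x_t)-\hat x_t|^2\le C\Big(\rho_t^2+\sigma^2L+L\int_{jL}^t\mathcal E_s\,ds\Big).
$$
Each window contains at most $CL$ observations. Summing, and using (2) and (9),
$$
\mathbb E_q|d(x)|^2\le C(\sigma^2L^2K+\sigma^2LT)=C(\sigma^{1/3}K+\sigma^{7/6}T).\tag{20}
$$

*Step 4: two noise bounds.* By (18),
$$
\Lambda(\pi\circ x)\le\Big\{\xi\cdot(H(\hat x)-H(X))-\frac{c_0}2|H(\hat x)-H(X)|^2\Big\}+\xi\cdot d(x)+c_0|d(x)|^2 .
$$
Let $Y$ denote the expression in braces. For each fixed $\hat x$, (19) gives $\mathbb E_ye^{cY}\le1$ for a small constant $c$. By a union bound, with high probability $Y\le C\mathcal H$ for all $\hat x$.

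Next fix $\lambda\ge1$. By (19), there is $C_\lambda$ such that
$$
\mathbb E_y\mathbb E_{p_f}\exp\big(\lambda\,\xi\cdot d(x)-C_\lambda|d(x)|^2\big)\le1 .
$$
With high probability, the inner expectation is at most $1/\sigma$. Then (1) gives
$$
\lambda\,\mathbb E_q[\xi\cdot d]\le K+\log(1/\sigma)+C_\lambda\mathbb E_q|d|^2 .
$$
Combining these bounds with (20), we obtain, simultaneously for all localized $q$,
$$
\mathbb E_q\Lambda\le(\lambda^{-1}+C'_\lambda\sigma^{1/3})K+C'_\lambda\mathcal H .
$$
Letting $\lambda\to\infty$ sufficiently slowly as $\sigma\to0$ proves (17). ∎

## F Proofs of the main results

**Proof of Theorem 3.** Apply Appendix B to $f_0$, and condition on a path $X$ satisfying (5). Let $q^X$ be the law given by Proposition 1 for the drift $f$ and the phase $\varphi$. By (5) and (7), the conditional mean and variance of $\mathbb E_{q^X}\Lambda$ are $O(\sigma^{5/6}T)$. Since $\sigma^{2/3}T\to\infty$,
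$$
\inf_{\mathcal Q_{\rm lin}}\mathcal R\le\mathcal R(q^X)\le(\kappa(f)+o_{\mathbb P}(1))\sigma^{2/3}T .
$$
The dependence of $q^X$ on $X$ is harmless, because it is used only to bound an infimum.

For the converse, apply Proposition 3 with $\epsilon=(8/3-\alpha)/2$. With high probability, every $q\in\mathcal Q$ with $\mathcal R(q)\le(\kappa(f)+1)\sigma^{2/3}T$ is localized and satisfies (17). In particular, it has $K\le2T$. Since $F\ge\kappa(f)$, Proposition 2 gives $K\ge(\kappa(f)-o(1))\sigma^{2/3}T$. By (17), the same lower bound holds for $\mathcal R(q)$. All other $q$ satisfy it trivially. ∎

**Proof of Theorem 1.** With $f=f_0$, we have $G(q)=\mathcal R(q)-\iota$. For $\alpha>2/3$, Lemma 5 gives $\iota=o_{\mathbb P}(\sigma^{2/3}T)$, so the first claim follows from Theorem 3.

For $0<\alpha<2/3$, use the same $q^X$. Jensen's inequality gives $\mathbb E[\iota\mid X]\ge0$. On the event (5), Proposition 1 and (7) then give
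$$
\mathbb E[G(q^X)\mid X]\le C\sigma^{2/3}T\to0 .
$$
As $G\ge0$, Markov's inequality completes the proof. ∎

**Proof of Theorem 2.** For (a), we have $\mathcal R(q)\le(\kappa+o_{\mathbb P}(1))\sigma^{2/3}T$. Propositions 2 and 3 give
$$
0\le\frac1T\int_{\mathcal T}(F(v_t)-\kappa)\,dt\le o_{\mathbb P}(1).
$$
Outside any neighborhood of $v_*$, the function $F-\kappa$ is bounded below by a positive constant. Thus $v_t$ lies in that neighborhood outside a set of measure $o_{\mathbb P}(T)$. Now apply (13).

For (b), we may assume $\epsilon\le1/3$. Lemma 5 and $\alpha<8/3$ then give $\mathcal R(q)\le\sigma^{-2+\epsilon}$ with high probability. With $\ell_0=\min\{T,1/\sigma\}$, we have
$$
\min\{T,\sigma^2T^3\}=\sigma^2\ell_0^2T,\qquad\sigma^{2/3}=o(\sigma^2\ell_0^2).
$$
So (17) gives $K=o_{\mathbb P}(\sigma^2\ell_0^2T)$, and Proposition 2 applies. By (12) and (13),
$$
\int_{\mathcal T}(\operatorname{tr}S_t)^2dt\le C\sigma^2\big(K+\log(1/\sigma)\big)=o_{\mathbb P}(\sigma^4\ell_0^2T).
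$$
Hence there is a deterministic $\delta=o(\sigma\sqrt{\ell_0})$ such that $M\sqrt{\operatorname{tr}S_t}\le\delta$ outside a set of measure $o_{\mathbb P}(T)$. Lemma 6 completes the proof. ∎

**Proof of Corollary 1.** We have $\kappa(f_{8,0})=2\kappa(f_{1,1})$, so the claim about the ELBO follows from Theorem 3.

For the marginal likelihood, we show that the two laws of $y$ become singular. Choose $\ell=\sigma^{-\alpha'}$ with $1<\alpha'<\min\{\alpha,2\}$, and fix an integer $M$. For $0\le j\le M$, let $\bar y_j$ be the average of $e^{-\mathrm it_k}y_k$ over $t_k\in[j\ell,j\ell+1/\sigma]$. Under either drift, Lemma 3 and (3) give
$$
\bar y_j=e^{\mathrm iB_{j\ell}}+O_{\mathbb P}(\sqrt\sigma),\qquad B_{j\ell}=O_{\mathbb P}(\sigma\sqrt\ell).
$$
We have $\sqrt\sigma=o(\sigma\sqrt\ell)$ and $\sigma\sqrt\ell\to0$. By Lemma 4, the statistics
$$
\frac{\operatorname{Im}(\bar y_{j+1}-\bar y_j)}{\sigma\sqrt\ell},\qquad0\le j<M,
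$$
converge jointly in law to independent $\mathcal N(0,a)$ variables. Here $a=1$ under $f_{8,0}$ and $a=2$ under $f_{1,1}$. Since $M$ is arbitrary, the total variation distance between the two laws of $y$ tends to one. The two error probabilities of the likelihood ratio test sum to one minus this distance, so both tend to zero. ∎
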